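\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\bf R}}
\newcommand{\CC}{{\bf C}}
\newcommand{\V}{{\cal V}}
\newcommand{\UU}{{\cal U}}
\newcommand{\RR}{{\cal R}}
\newcommand{\EE}{{\cal E}}
\newcommand{\QQ}{{\cal Q}}
\newcommand{\om}{\omega}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\w}{\widehat}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{Sharp prediction error for deterministic continuous time processes with a monotone spectral tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the asymptotics of the least mean square prediction error, at a fixed horizon $T$, for deterministic continuous time stationary processes. The spectrum is arbitrary on a bounded band, and outside it has a monotone density with a convergent logarithmic integral. For linear predictors limited by memory, order, or noise, let $S$ be the largest available integral of the logarithmic gain. As $S\to\infty$, the error is equivalent to the spectral mass above a frequency $(1+o(1))\sqrt{S/T}$. For finite memory and bounded piecewise monotone densities, $S$ is given asymptotically by an obstacle problem. For a single gap around zero and no noise, a chain of $d$ integrators reaches asymptotically the same cutoff frequency as the best stable filter of order $d$. For Gaussian processes with a bounded piecewise monotone density, a regularly varying tail, and a deep enough zero, the optimal error is attained asymptotically from one noise-free record, without knowledge of the spectrum.
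\end{abstract}

\section{Introduction}
We study how accurately a continuous time signal with a degenerate spectrum can be predicted. By the Kolmogorov--Krein criterion, a stationary process with spectral density $f$ is deterministic, i.e., its whole past determines its future, if and only if $\int(1+\om^2)^{-1}\log f\,d\om=-\infty$; see \cite{DM}. An actual predictor has finite memory, finite order, or a noisy input. The criterion does not say what error remains under these limitations.

In discrete time, Rosenblatt \cite{R} found that the error decays exponentially in the memory length if the spectrum is an arc, and like a power for certain densities with exponential zeros. Later work is surveyed in \cite{BG}. Borichev, Kononova, and Sodin \cite{BKS} found the logarithm of the error up to constant factors for broad classes of deep zeros. They suggested that potential theory with an external field should give more precise estimates. In continuous time, Krein's theory expresses the finite memory error through a string that has to be recovered from the spectrum \cite{DM}. The growth of solutions of the related Dirac systems is described by Martin functions in \cite{EGL}. We do not know of a published general asymptotic formula for the error in continuous time.

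Explicit predictors were constructed by Dokuchaev for signals with a spectral gap \cite{D08} and with a single point degeneracy \cite{D21}. Our starting point is his paper \cite{D22}. It shows that signals with a gap $(-\Omega,\Omega)$ can be predicted by polynomials in $1/\om$, i.e., by chains of integrators. No rate and no lower bound are given there. That paper also proposes to fit the predictor to a finite record, and it leaves the consistency of the fit open.

The present paper gives one law for all three limitations. We assume that the spectrum has, at high frequencies, a monotone density with a convergent logarithmic integral. At other frequencies it is arbitrary. Let $S$ be the largest area, divided by $\pi$, under the logarithmic gain of an allowed filter with unit output variance. When $S$ is large, the frequencies below $\sqrt{S/T}$ can be predicted almost exactly, and the higher ones are lost. The intuition comes from Bode's gain--phase relation \cite{Bo}: a minimum phase filter with this area advances a high frequency $\om$ by the time $S/\om^2$.

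We then compute $S$. This gives continuous time counterparts of Rosenblatt's two theorems, with exact constants. It also shows that, for a single gap, no other placement of the poles improves the leading term of the cutoff frequency of the predictors from \cite{D22}. Finally, under further assumptions that include Gaussianity, a predictor fitted to the observed record is asymptotically as good as the best predictor for the known spectrum. The horizon is fixed throughout, and spectra with gaps at arbitrarily high frequencies are not covered.

Section \ref{secDef} gives the setting. Section \ref{secM} states the law (Theorem \ref{Th1}), evaluates $S$ (Theorem \ref{Th2}), and presents the predictors (Theorem \ref{Th3}). Section \ref{secI} treats an unknown spectrum (Theorem \ref{Th4}). All proofs are in Section \ref{secP}.

\section{Problem setting and definitions}\label{secDef}
Let $x(t)=\int e^{-i\om t}Z(d\om)$ be a real, centered, mean square continuous, wide sense stationary process. Let $\mu$ be its spectral measure, which is finite and even. Let $f$ be the density of the absolutely continuous part of $\mu$, and let
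\[
\tau(W):=\mu\{\om:\ |\om|>W\}.
\]
We always assume the following.
\begin{itemize}
\item[(C1)] For some $B\ge1$, the measure $\mu$ is absolutely continuous on $[B,\infty)$, the density $f$ is non-increasing there with values in $(0,1]$, and $\int_B^\infty\om^{-2}\log(1/f)\,d\om<\infty$.
\end{itemize}
For monotone tails, the last requirement excludes only processes that are determined by their values on any interval; this is Levinson's theorem \cite[Ch.~VII]{K}. Some statements also use the next condition, which allows gaps and zeros of any depth.
\begin{itemize}
\item[(C2)] The measure $\mu$ is absolutely continuous, and $[-B,B]$ is a finite union of intervals on each of which $f$ is bounded and monotone.
\end{itemize}

Let $T>0$ be fixed. We estimate $x(T)$ from the past at time $0$. The observations may contain a white noise that is uncorrelated with $x$ and has spectral density $\delta^2$, where $\delta\in[0,1]$. A filter with the output $\int_0^\infty k(s)x(-s)ds$ has the transfer function $H(z)=\int_0^\infty k(s)e^{izs}ds$, which is analytic in $\CC_+=\{\im z>0\}$. Its output variance and its prediction error are
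\[
\|H\|_\delta^2:=\int|H|^2d\mu+\delta^2\!\int|H|^2d\om,\qquad
\EE(H):=\int|e^{-i\om T}-H|^2d\mu+\delta^2\!\int|H|^2d\om .
\]
The terms with $\delta$ are omitted if $\delta=0$. The letter $\V$ stands for any of the following classes.
\begin{itemize}
\item $\V_L$, $L\ge1$, consists of the filters with memory $L$, i.e., with $k\in L_2(0,L)$. We put $\V_\infty:=\bigcup_L\V_L$.
\item $\RR_d$ consists of the stable filters of order $d$, i.e., of the rational functions of degree at most $d$ that are bounded in $\CC_+$.
\item $\Psi_d$ consists of the chains of integrators $\sum_{k=1}^d a_k(-iz)^{-k}$ from \cite{D22}. We use this class only if $\delta=0$ and $\mu$ vanishes near zero.
\end{itemize}
Complex kernels and coefficients are allowed. Replacing $k$ or the $a_k$ by their real parts does not increase the error.

\begin{definition}
For $b\ge1$, let $S_b(H):=\frac1\pi\int_{-b}^b\log^+|H(\om)|\,d\om$. The prediction error and the gain area of a class $\V$ are
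\[
\sigma^2(\V,\delta):=\inf_{H\in\V}\EE(H),\qquad
S(\V,\delta):=\sup\{S_B(H):\ H\in\V,\ \|H\|_\delta\le1\}.
\]
\end{definition}

We write $P[u](z)=\frac1\pi\int|\im z|\,|z-\xi|^{-2}u(\xi)d\xi$ for the Poisson integral, with $P[u]=u$ on $\R$.

\section{The main result}\label{secM}
\begin{theorem}\label{Th1}
Assume (C1). For every $\e\in(0,1)$ there is $S_0=S_0(\mu,B,T,\e)$ with the following property. If $\V$ and $\delta$ are such that $S=S(\V,\delta)\in[S_0,\infty)$, then
\[
(1-\e)\,\tau\Bigl((1+\e)\sqrt{S/T}\Bigr)\ \le\ \sigma^2(\V,\delta)\ \le\ (1+\e)\,\tau\Bigl((1-\e)\sqrt{S/T}\Bigr).
\]
In particular, if $\tau$ is regularly varying, then $\sigma^2(\V,\delta)\sim\tau(\sqrt{S/T})$ as $S\to\infty$.
\end{theorem}

\subsection{Evaluation of the gain area}
Define $Q:\R\to[0,\infty]$ by
\[
Q:=\frac12\log^+\frac1{f+\delta^2}\quad\hbox{on }[-B,B],\qquad Q:=0\quad\hbox{elsewhere}.
\]
Let $\UU_L$ be the set of continuous compactly supported functions $u:\R\to[0,\infty)$ such that $P[u](z)+L|\im z|/2$ is subharmonic in $\CC$. In other words, $(-\Delta)^{1/2}u\le L/2$. Consider the obstacle problem
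\[
A(L,\delta):=\sup\Bigl\{\frac1\pi\int u\,d\om:\ u\in\UU_L,\ u\le Q\ \hbox{a.e.}\Bigr\}.
\]
We say that $\mu$ has the {\em single gap} $(-\Omega,\Omega)$, $\Omega>0$, if $\mu$ vanishes on this interval and $f$ is bounded away from zero on each compact subset of $(\Omega,\infty)$.

\begin{theorem}\label{Th2} Assume (C1).
\begin{itemize}
\item[(i)] We have $S(\V_\infty,\delta)=\frac1\pi\int Q\,d\om+O(1)$ uniformly in $\delta\in(0,1]$. For finite $L$, the number $S(\V_L,\delta)$ is finite for all $\delta\in[0,1]$. It tends to infinity as $L\to\infty$ and $\delta\to0$ if and only if $x$ is deterministic.
\item[(ii)] If (C2) holds, then $S(\V_L,\delta)=(1+o(1))A(L,\delta)+O(1)$ as $L\to\infty$, uniformly in $\delta\in[0,1]$.
\item[(iii)] If $\mu$ has the single gap $(-\Omega,\Omega)$, then $S(\RR_d,0)\sim S(\Psi_d,0)\sim\Omega d$ as $d\to\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
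Assume (C1) and (C2). Suppose that either $\mu$ has the single gap $(-\Omega,\Omega)$, or
\[
\log(1/f(\om))\sim a|\om|^{-\beta}\quad\hbox{as }\om\to0,\qquad a>0,\quad\beta\ge1,
\]
with $f$ bounded away from zero on each compact subset of $(0,\infty)$. Put $\kappa:=\frac{2a\,\Gamma((\beta+1)/2)}{\sqrt\pi\,\Gamma(\beta/2)}$. Then the gain areas are equivalent to the following quantities.
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c}
 & S(\V_L,0),\ L\to\infty & S(\V_\infty,\delta),\ \delta\to0\\ \hline
\hbox{gap} & \dfrac{\Omega^2L}{4} & \dfrac{2\Omega}{\pi}\log\dfrac1\delta\\
\beta>1 & \dfrac{\beta+1}{4(\beta-1)}\,\kappa^{\frac2{\beta+1}}L^{\frac{\beta-1}{\beta+1}} &
\dfrac{2\beta}{\pi(\beta-1)}\Bigl(\dfrac a2\Bigr)^{\frac1\beta}\Bigl(\log\dfrac1\delta\Bigr)^{1-\frac1\beta}\\
\beta=1 & \dfrac a{2\pi}\log L & \dfrac a\pi\log\log\dfrac1\delta
\end{array}
\]
\end{corollary}

For example, the density $e^{-1/|\om|}/(1+\om^2)$ gives $\sigma^2(\V_L,0)\sim\sqrt{8\pi T/\log L}$. The density equal to $\om^{-2}$ for $|\om|\ge\Omega$ and to zero otherwise gives
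\[
\sigma^2(\RR_d,0)\sim\sigma^2(\Psi_d,0)\sim2\sqrt{T/(\Omega d)}.
\]

\subsection{A family of predictors}
Any filter with a large gain area can be converted into a predictor from the same class. Let $H\in\V$, $b\ge1$, $\g\in(0,1/10]$, and $W:=\sqrt{S_b(H)/T}$. Let $F$ be analytic in $\CC_+$, with
\[
\log|F|=\tfrac12P[\log(1+|H|^2)].
\]
Let $\Sigma$ be the segment $\{\im z=\g^2W,\ |\re z|\le(1-4\g)W\}$, oriented to the right. Put
\begin{align*}
\chi(z)&:=\sqrt{\frac{T}{\pi\g W}}\int_{-(1-5\g)W}^{(1-5\g)W}\exp\Bigl(-\frac{T(z-s)^2}{\g W}\Bigr)ds,\\
\w H(\om)&:=\frac1{2\pi i}\int_\Sigma\chi(z)e^{-izT}\Bigl(1-\frac{F(\om)}{F(z)}\Bigr)\frac{dz}{\om-z}.
\end{align*}
This is a variant of Hermite's interpolation formula. A similar cancellation of an anticausal pole is used in \cite{D08,D21}.

\begin{theorem}\label{Th3}
If $\g^2W\ge b$, then $\w H\in\V$. At every real $\om$ that is not a pole of $H$,
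\begin{equation}\label{est}
|\w H(\om)-\chi(\om)e^{-i\om T}|\le C_TW^2e^{-3\g^3TW}\,\frac{1+|H(\om)|}{1+|\om|},
\end{equation}
where $C_T$ depends only on $T$.
\end{theorem}

For the gap $(-\Omega,\Omega)$, one can take
\begin{equation}\label{cheb}
H(z)={\cal T}_d(\Omega/z)-{\cal T}_d(0)\in\Psi_d,
\end{equation}
where ${\cal T}_d$ is the Chebyshev polynomial. Here $|H|\le2$ outside the gap, and the area is at least $\Omega d-O(1)$; see the proof of Theorem \ref{Th2}(iii). The predictor $\w H$ does not depend on the shape of the spectrum.

Since (\ref{est}) is pointwise, it also applies in the pathwise setting of \cite{D22}. Let a signal have an integrable Fourier transform $X$ that vanishes in the gap. Then, for $\g=\e/10$ and large $d$, the error at every time is at most
\[
\frac1{2\pi}\int_{|\om|>(1-\e)\sqrt{\Omega d/T}}|X|\,d\om+e^{-c\sqrt d}\,\|X\|_{L_1},\qquad c=c(\e,\Omega,T)>0.
\]

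\section{On implementation of the predictors for an unknown spectrum}\label{secI}
In general, a good choice of $H$ depends on $\mu$. Suppose now that only the record $x|_{[-L,0]}$ is available. As proposed in \cite{D22}, we use this record both to choose the predictor and to predict. Our rule is different from the fitting equations suggested there, and we make no claim about those equations.

For large $L$, put $b=\log L$ and $\g=1/\log L$. Let $\QQ_L$ be the finite set of right-continuous step functions $q$ with the following properties: $q$ takes integer values in $[0,L^2]$, vanishes outside $[-b,b]$, and has at most $\log^2L$ jumps, all at integer multiples of $L^{-4}$. For each $q$, fix $H_q\in\V_L$ that maximizes $S_b(H)$, to within $1$, subject to $|H|\le e^q$ a.e. These filters do not depend on $\mu$.
\begin{enumerate}
\item Apply each $H_q$ to the record. Accept $q$ if the output $Y_q$ satisfies $|Y_q|\le L^6$.
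\item Select an accepted $q$ with the largest $S_b(H_q)$, breaking ties in a fixed order.
\item Apply the predictor $\w H_q$ from Theorem \ref{Th3} to the record. Let $\w x_L$ be the real part of its output, truncated to $[-L,L]$.
\end{enumerate}
If nothing is accepted, or if the condition of Theorem \ref{Th3} fails, put $\w x_L=0$.

\begin{theorem}\label{Th4}
Let $x$ be Gaussian and observed without noise. Assume (C1) and (C2), and let $\tau$ be regularly varying. Assume that $S(\V_L,0)$ grows faster than every power of $\log L$. Then, as $L\to\infty$,
\[
{\bf E}\,|x(T)-\w x_L|^2\ \sim\ {\bf E}\,\bigl|x(T)-{\bf E}\{x(T)\mid x(t),\,-L\le t\le0\}\bigr|^2 .
\]
\end{theorem}

The growth assumption holds in the first two rows of Corollary \ref{cor}. The rule does not need to know the position or the depth of the zeros of $f$. We do not claim that it is numerically efficient: it searches through $\exp(O(\log^3L))$ filters with large gains.

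\section{Proofs}\label{secP}
The letters $C$ and $c$ denote positive constants. After the proof of Theorem \ref{Th3}, they may depend on $\mu$, $B$, $T$, and fixed auxiliary parameters, but not on $H$, $L$, $d$, or $\delta$. ``Type'' means exponential type.

\medskip\noindent{\em Proof of Theorem \ref{Th3}.}
We first show that $\w H\in\V$. Let $H\in\V_L$. Then $F$ is bounded in $\CC_+$, and $|F|\ge1$. In the lower half-plane, put
\[
F(z):=\bigl(1+H(z)\overline{H(\bar z)}\bigr)\big/\,\overline{F(\bar z)}.
\]
This function is $O(e^{L|\im z|})$ and has the same boundary values a.e. By Morera's theorem, $F$ is entire. By the Paley--Wiener theorem, the difference quotient $\om\mapsto(F(z)-F(\om))/(\om-z)$ belongs to $\V_L$.

Now let $H=p/q$ be rational, in lowest terms. Then $F=r/q$, where $r$ is a polynomial of degree $\deg q$ with zeros in the lower half-plane and with $|r|^2=|p|^2+|q|^2$ on $\R$. The difference quotient is a polynomial of degree less than $\deg q$, divided by $q$. In both cases, integration over $\Sigma$ gives $\w H\in\V$.

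Let us prove (\ref{est}). Put $y=\g^2W\ge1$, $\rho=(1-5\g)W$, and $\theta=\g^3TW$, so that $yT=\theta/\g$. For real $\xi$, we have $0\le\chi(\xi)\le1$ and $|\chi(\xi\pm iy)|\le e^\theta\chi(\xi)$. The Gaussian tail bound gives, for $t\ge\g W$,
\begin{equation}\label{chi}
\chi(\xi)\le e^{-Tt}\ \hbox{ if }|\xi|\ge\rho+t,\qquad 1-\chi(\xi)\le e^{-Tt}\ \hbox{ if }|\xi|\le\rho-t .
\end{equation}
We also have $|\om-z|^{-1}\le(2+|z|)/(1+|\om|)$ for $|\im z|\ge1$. By the residue theorem,
\[
\chi(\om)e^{-i\om T}=\frac1{2\pi i}\Bigl(\int_{\R+iy}-\int_{\R-iy}\Bigr)\frac{\chi(z)e^{-izT}}{\om-z}\,dz .
\]
The integrals over $\R-iy$ and over $(\R+iy)\setminus\Sigma$ are bounded by $C_TW^2/(1+|\om|)$ times $e^{\theta(1-1/\g)}$ and $e^{\theta(1+1/\g-1/\g^2)}$, respectively. Both exponentials are at most $e^{-3\theta}$.

It remains to estimate the term of $\w H$ that contains $F(\om)/F(z)$. For $z\in\Sigma$, we have $|z|+b\le(1-2\g)W$. Hence
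\[
\log|F(z)|\ge\frac{y\,S_b(H)}{(|z|+b)^2}\ge(1+4\g)yT,\qquad
\Bigl|\frac{\chi(z)e^{-izT}}{F(z)}\Bigr|\le e^{-3\theta}.
\]
Since $|F(\om)|\le1+|H(\om)|$, this proves (\ref{est}). $\Box$

\medskip\noindent{\em Proof of Theorem \ref{Th1}.}
Let $\g=\e/10$. Put $\phi=\log(1/f)$ for $|\om|\ge B$, and $\phi=0$ otherwise. By (C1),
\begin{equation}\label{phi}
\frac{\phi(\om)}{\om}\le\int_\om^\infty\frac{\phi(\xi)}{\xi^2}d\xi=o(1),\qquad
P[\phi](z)\le\phi(2|z|)+C|z|\int_{2|z|}^\infty\frac{\phi(\xi)}{\xi^2}d\xi=o(|z|)
\end{equation}
as $\om\to+\infty$ and $|z|\to\infty$.

Let us prove the upper bound. Choose $H\in\V$ with $\|H\|_\delta\le1$ and $W:=\sqrt{S_B(H)/T}\ge(1-\g)\sqrt{S/T}$. If $\delta>0$, then Jensen's inequality gives
\[
TW^2\le\frac B\pi\log\Bigl(1+\frac1{2B\delta^2}\Bigr).
\]
Thus $\delta\le e^{-cW^2}$ for large $W$. By Theorem \ref{Th3} with $b=B$, and by (\ref{chi}), for large $W$,
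\[
\EE(\w H)^{1/2}\le\|1-\chi\|_0+\delta\|\chi\|_{L_2}+CW^2e^{-3\g^3TW}
\le\tau((1-6\g)W)^{1/2}+e^{-\g^3TW}.
\]
The last term is negligible, since $\tau(W)\ge f(W+1)=e^{-o(W)}$. The upper bound follows.

Let us prove the lower bound. Now put $W=\sqrt{S/T}$. Since $0\in\V$, it suffices to consider $H\in\V$ with $\EE(H)\le\mu(\R)$. Then $\|H\|_\delta\le C$, and so $S_B(H)\le S+C$.

We have $\log|H|\le P[\log^+|H|]$ in $\CC_+$. Outside $[-B,B]$, we have $2\log^+|H|\le\log(1+|H|^2f)+\phi$. Jensen's inequality therefore gives, for $y=\im z>0$ and $|z|>B$,
\[
\log|H(z)|\le\frac{y(S+C)}{(|z|-B)^2}+\frac12\log\Bigl(1+\frac Cy\Bigr)+\frac12P[\phi](z).
\]
Since $(1+\g)^{-2}<1-\g$, it follows for large $W$ that
\begin{equation}\label{decay}
|e^{izT}H(z)|\le(1+C/y)^{1/2}\exp\bigl(-\g Ty+o(|z|)\bigr),\qquad|z|\ge(1+\g)W.
\end{equation}
By (\ref{phi}), the term $o(|z|)$ does not depend on $H$.

For $s\ge(1+3\g)W$, put
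\[
I_s=[(1-\g)s,(1+\g)s],\qquad g_s(z)=\sqrt{T/(\pi s)}\,e^{-T(z-s)^2/s}.
\]
Estimate (\ref{decay}) holds on the rectangle with base $I_s$ and height $\g s/2$. We have $|g_s|\le Ce^{-3\g^2Ts/4}$ on its vertical sides, and $|g_s|e^{-\g Ty}\le Ce^{-\g^2Ts/4}$ on its top. By Cauchy's theorem, for large $W$,
\[
\Bigl|\int_{I_s}g_s(\om)e^{i\om T}H(\om)d\om\Bigr|\le e^{-\g^2Ts/5}.
\]
Also, $\int_{I_s}g_s\ge1-e^{-\g^2Ts}$. The inequality $|1-w|^2\ge1-2\re w$ now gives
\[
\int_{I_s}g_s(\om)\,|e^{-i\om T}-H(\om)|^2d\om\ge1-\g\qquad\hbox{for all }s\ge(1+3\g)W.
\]
Multiply this by $f((1+\g)s)$, which is at most $f(\om)$ on $I_s$, and integrate in $s$. For $\om>0$, the Cauchy--Schl\"omilch integral gives
\[
\int_0^\infty g_s(\om)ds=2\sqrt{T/\pi}\int_0^\infty e^{-T(\om/t-t)^2}dt=1 .
\]
Hence
\[
\int_B^\infty|e^{-i\om T}-H|^2f\,d\om\ge\frac{1-\g}{2(1+\g)}\,\tau\bigl((1+\g)(1+3\g)W\bigr).
\]
The same argument applies to negative frequencies. Adding the two estimates proves the lower bound. $\Box$

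\medskip
The proof of Theorem \ref{Th2} uses two classical results.
\begin{itemize}
\item The multiplier theorem of Paley--Wiener and Ingham \cite[Ch.~X]{K}. Let $\psi\ge0$ be non-decreasing on $[0,\infty)$, with $\int_1^\infty\om^{-2}\psi\,d\om<\infty$. Then there are entire functions $m\not\equiv0$ of arbitrarily small type with $|m(\om)|\le e^{-\psi(|\om|)}$ on $\R$.
\item A special case of Nazarov's inequality \cite{N}. If an entire function $G\in L_2(\R)$ has type at most $L$, where $L\ge1$, then $\int_\R|G|^2\le e^{CL}\int_{|\om|>B}|G|^2$.
\end{itemize}
Fix such an $m$ of type at most $1/2$ for $\psi=\phi$. For $H\in\V_L$ with $\|H\|_\delta\le1$, the function
\begin{equation}\label{G}
G(z):=e^{-iLz/2}H(z)m(z)
\end{equation}
has type at most $(L+1)/2$. The definition of $Q$ and Nazarov's inequality give
\begin{equation}\label{G2}
\int_\R|G|^2e^{-2Q}d\om\le1,\qquad|G(z)|\le e^{CL}\quad\hbox{for }|\im z|\le2 .
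\end{equation}

We also need some properties of $\UU_L$. Let $V\ge0$ be continuous and subharmonic in $\CC$, with $V-L|\im z|/2$ bounded above. If $v=V|_\R$ has compact support, then $v\in\UU_L$. Indeed, $V\le P[v]+L|\im z|/2$, with equality on $\R$, so the majorant satisfies the mean value inequality at real points.

It follows that $\UU_L$ increases with $L$ and is closed under maxima and under $u\mapsto(u-C)^+$. It contains $\log^+|G|$ for every entire $G$ of type at most $L/2$ such that $|G(\om)|\le1$ for large $|\om|$. Clearly, $c\,\UU_L=\UU_{cL}$.

Put
\[
E_r=\R\setminus(-r,r),\qquad\Lambda_r(z)=\bigl|\im\sqrt{z^2-r^2}\bigr|.
\]
The function $\Lambda_r$ is subharmonic in $\CC$, harmonic off $E_r$, and zero on $E_r$. It satisfies $0\le\Lambda_r-|\im z|\le r$ and $\int_\R\Lambda_r=\pi r^2/2$. The maximum principle for bounded subharmonic functions in $\CC\setminus E_r$ shows that
\begin{equation}\label{comp}
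u\in\UU_L,\quad u\le C_0\hbox{ on }E_r\qquad\Longrightarrow\qquad u\le C_0+L\Lambda_r/2\hbox{ on }\R .
\end{equation}

In the next three lemmas, (C2) is assumed, $\alpha\in(0,1]$, and $L$ is large. The threshold for $L$ does not depend on $\delta$.

\begin{lemma}\label{L1}
Fix $K\ge1$. Let $G$ be entire, with $|G|\le e^{KL}$ for $|\im z|\le2$. Let $N\subset\R$ have measure at most $L^{-3}$, and let $\int_{I\setminus N}(|G|e^{-\alpha Q})^{1/2}d\om\le K$ for all intervals $I$ of length $1$. Then $|G|\le L^5e^{\alpha Q}$ a.e.\ on $\R$.
\end{lemma}
{\em Proof.} There is $\ell\in(0,1]$ such that almost every $\om$ lies in an interval $I$ of length $\ell$ on which $Q\le Q(\om)+C$. This is clear outside $[-B,B]$ and on the pieces where $f\equiv0$. On any other piece, move from $\om$ in the direction in which $f$ increases. If $\om$ is within $\ell$ of the corresponding endpoint, move in the opposite direction; near this endpoint, $f$ lies between two positive constants.

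Let $p$ be the Taylor polynomial of $G$ at $\om$ of degree $\lceil2KL\rceil$. By Cauchy's estimates, $|G-p|\le1$ on $I$. By Markov's inequality for the derivative, $|p|\ge\frac12\max_I|p|$ on a subinterval of $I$ of length $cL^{-2}$. At least half of this subinterval lies outside $N$. Therefore
\[
|p(\om)|^{1/2}\le CL^2\int_{I\setminus N}(|G|^{1/2}+1)\le CL^2e^{\alpha Q(\om)/2}.
\]
Since $G(\om)=p(\om)$, the lemma follows. $\Box$

\medskip
The next lemma is a version of the familiar replacement of a Riesz measure by unit masses; compare \cite{ST}.

\begin{lemma}\label{L2}
Let $u\in\UU_{L-2}$ and $u\le\alpha Q$ a.e. There is an entire $G_1\in L_2(\R)$ of type at most $L/2$, real on $\R$, such that
\[
|G_1|\le\min(L^5e^{\alpha Q},e^{CL})\ \hbox{ a.e.},\qquad\|G_1\|_\delta\le CL^5,\qquad\int_{-B}^B\bigl|\log|G_1|-u\bigr|\,d\om\le C.
\]
\end{lemma}
{\em Proof.} Let $U=P[u]+(L-2)|\im z|/2$. Its Riesz measure lies on $\R$ and has no atoms. Let $n(t)$ be a distribution function of this measure. By the local Riesz representation and the symmetry of $U$, there is an analytic $\Phi$ in $\CC_+$ with $\re\Phi=U$ whose imaginary part extends continuously to $\R$ with the values $-\pi n$.

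Let $h$ be analytic and zero-free in $\CC_+$, with $\arg h=\pi P[n-\lfloor n\rfloor]$ and $|h(i)|=1$. Then $\im h\ge0$, which implies
\begin{equation}\label{h}
|h(z)|\le C\,\frac{1+|z|^2}{\im z},\qquad\int_\R\frac{|h|^{1/2}+|h|^{-1/2}}{1+\om^2}\,d\om\le C.
\end{equation}
The first estimate follows from the Herglotz representation. The second holds because $\re\,(-ih)^{\pm1/2}$ is a positive harmonic function that is at least $|h|^{\pm1/2}/\sqrt2$.

The argument of $G_0:=he^\Phi$ is bounded on bounded subsets of $\CC_+$ and has the boundary values $-\pi\lfloor n\rfloor$. The function $\lfloor n\rfloor$ has isolated unit jumps. Near a jump $t$, subtracting $\arg(z-t)$ makes these boundary values a constant multiple of $\pi$. By reflection, $G_0$ extends to an entire function that is real on $\R$. We have $|G_0|=|h|e^u$ a.e.\ on $\R$.

By (\ref{comp}), $u\le LB/2$. Average $\log|G_0|$ over unit circles and use the first estimate in (\ref{h}). This gives
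\[
|G_0(z)|\le(1+|z|^2)\,e^{CL+(L-2)|\im z|/2},\qquad z\in\CC .
\]
Put $G_1(z)=G_0(z)\bigl(4\sin(z/4)/z\bigr)^4$. This function is in $L_2(\R)$, has type at most $L/2$, and is bounded by $e^{CL}$ for $|\im z|\le2$.

The second estimate in (\ref{h}) gives the last assertion of the lemma. It also gives $\int_\R(|G_1|e^{-\alpha Q})^{1/2}\le C$, so Lemma \ref{L1} yields $|G_1|\le L^5e^{\alpha Q}$. Hence $|G_1|^2(f+\delta^2)\le CL^{10}$ on $[-B,B]$. Finally, $\int_{E_B}|G_1|^2\le L^{15/2}\int_{E_B}|G_1|^{1/2}\le CL^{15/2}$. $\Box$

\medskip
The factor $L^5$ costs $O(\log L)$ in the gain area, which is too much for shallow zeros. The next lemma removes this loss.

\begin{lemma}\label{L3}
Let $M=\log^2L$ and $Q^M=\min(Q,M)$. There is an entire $G_2\in L_2(\R)$ of type at most $L/2$ such that
\[
0\le G_2\le e^{Q^M}\ \hbox{ on }\R,\qquad\|G_2\|_\delta\le C,\qquad\int_{-B}^B(Q^M-\log^+G_2)\,d\om\le C.
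\]
\end{lemma}
{\em Proof.} Let $t=L^{-1/2}$ and $q_t(\om)=\inf_{|\xi-\om|\le t}Q^M(\xi)$. By (C2), the total variation of $Q^M$ is at most $CM$. Hence $\int(Q^M-q_{2t})\le CMt\le1$.

The multiplier theorem provides an entire $k$ of type at most $1/2$ with $\int k=1$ and $0\le k(\om)\le Ce^{-\sqrt{|\om|}}$. The mass of $k_L(\om)=Lk(L\om)$ outside $[-t,t]$ is $o(e^{-M})$. Therefore $G_2:=(e^{q_t}-1)*k_L$ satisfies
\[
0\le G_2\le e^{Q^M},\qquad G_2+1\ge\tfrac12e^{q_{2t}},\qquad\int_{E_B}G_2\le1 .
\]
The last estimate uses that $q_t(\om)=0$ for $|\om|>B-t$. These estimates imply the lemma. $\Box$

\medskip\noindent{\em Proof of Theorem \ref{Th2}.}
We begin with statement (i). If $\|H\|_\delta\le1$, then $\int_{-B}^B|H|^2e^{-2Q}\le1$. Since $\log^+|H|\le Q+\log^+(|H|e^{-Q})$, we get $S_B(H)\le\frac1\pi\int Q+C$. This also holds for $\delta=0$.

For the converse, let $\delta>0$. Let $D$ be the bounded outer function with $|D|=e^Q$ on $\R$, and let $d\lambda=(d\mu+\delta^2d\om)/(1+\om^2)$. By the Kolmogorov--Krein decomposition \cite{DM}, the closed span of $\{e^{i\om s}\}_{s\ge0}$ in $L_2(\lambda)$ is the direct sum of $L_2(\lambda_{\rm sing})$ and of the corresponding span in $L_2(\lambda_{\rm ac})$. The latter span contains all functions that are bounded and analytic in $\CC_+$.

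Hence there are finite sums $p_j$ of these exponentials that tend to $D$ in $L_2(\lambda_{\rm ac})$ and to $0$ in $L_2(\lambda_{\rm sing})$. The functions $p_j/(\om+i)$ tend to $D/(\om+i)$ in $L_2(\R)$, and
\[
\lim_j\|p_j/(\om+i)\|_\delta^2=\int|D|^2d\lambda_{\rm ac}\le\int\frac{2+f}{1+\om^2}\,d\om .
\]
Their kernels decay exponentially, so they are limits of elements of $\V_\infty$, both uniformly and in $L_2(\R)$. Since $S_B$ is continuous on $L_2(\R)$, we obtain $S(\V_\infty,\delta)\ge\frac1\pi\int Q-C$.

The function $\log|m|$ is locally integrable, so (\ref{G})--(\ref{G2}) give $S(\V_L,\delta)\le CL$. The quantity $S(\V_L,\delta)$ is non-decreasing in $L$ and non-increasing in $\delta$. By the estimates above, it is unbounded exactly when $\int_{-B}^B\log f=-\infty$. Under (C1), this is the Kolmogorov--Krein criterion. Statement (i) is proved.

We turn to statement (ii). Let $H\in\V_L$ and $\|H\|_\delta\le1$, and define $G$ by (\ref{G}). By (\ref{G2}) and Lemma \ref{L1}, $|G|\le L^5e^Q$. Hence the function
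\[
u:=\max\Bigl(\frac L{L+1}\log^+(L^{-5}|G|),\ \log^+G_2\Bigr)
\]
belongs to $\UU_L$, and $u\le Q$ a.e.

Let $g=\min(\log^+|G|,Q)$. Where $g>M$, we have $u\ge\frac L{L+1}(1-5/\log L)g$. Where $g\le M$, we have $g\le u+(Q^M-\log^+G_2)$. Thus $\int g\le(1+o(1))\pi A(L,\delta)+C$. Also,
\[
\log^+|H|\le g+\log^+(|G|e^{-Q})+\log(1/|m|),
\]
and the last two terms have bounded integrals over $[-B,B]$. This proves the upper bound.

Conversely, let $v\in\UU_L$ and $v\le Q$ a.e. Apply Lemma \ref{L2} to $u=(1-2/L)v$, with $\alpha=1$, and put
\[
H(z)=c\,e^{iLz/2}\bigl(L^{-5}G_1(z)+iG_2(z)\bigr).
\]
For a small constant $c$, we have $H\in\V_L$ and $\|H\|_\delta\le1$. Since $G_1$ and $G_2$ are real on $\R$,
\[
\log^+|H|\ge\max(\log|G_1|-5\log L,\ \log^+G_2)-C.
\]
Use the first term of the maximum where $u>M$. Use the second term elsewhere, where $u\le Q^M$. Lemmas \ref{L2} and \ref{L3} then give $\pi S_B(H)\ge(1-5/\log L)\int u-C$. Statement (ii) is proved.

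It remains to prove statement (iii). For the filter (\ref{cheb}), we have $|H|\le2$ on $E_\Omega$. On the gap, $\log^+|H|\ge d\operatorname{arcosh}(\Omega/|\om|)-\log4$, and
\[
\int_{-\Omega}^\Omega\operatorname{arcosh}(\Omega/|\om|)\,d\om=\pi\Omega .
\]
Hence $S(\Psi_d,0)\ge\Omega d-C$. The functions $H(z+i\eta)$ belong to $\RR_d$ and tend to $H$ uniformly on $E_\Omega$ as $\eta\downarrow0$. By Fatou's lemma, $S(\RR_d,0)\ge\Omega d-C$ as well.

Now fix $r>\Omega$, and let $H\in\RR_d\cup\Psi_d$ with $\|H\|_0\le1$. Let $p_k$ be the poles of $H$, counted with multiplicity. Let $g(z,p)$ be the Green function of $\CC\setminus E_r$. The function $\log^+|H|-\sum_kg(\cdot,p_k)$ is bounded and subharmonic in this domain. Using the explicit harmonic measure of the domain, we get, for $|\om|<r$,
\[
\log^+|H(\om)|\le\sum_kg(\om,p_k)+\frac1\pi\int_{E_r}\frac{\sqrt{r^2-\om^2}}{|\xi-\om|\sqrt{\xi^2-r^2}}\log^+|H(\xi)|\,d\xi .
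\]
We have $\int_{-r}^rg(\om,p)d\om=\pi(\Lambda_r(p)-|\im p|)$. Indeed, both sides are bounded, vanish on $E_r$, and have the same Laplacian off $E_r$. This quantity is at most $\pi r$. Integration in $\om$ therefore gives
\[
\int_{-r}^r\log^+|H|\le\pi rd+\int_{E_r}w\log^+|H|,\qquad w(\xi)=\frac{|\xi|}{\sqrt{\xi^2-r^2}}-1 .
\]
On $E_r$, use $2\log^+|H|\le\log^+(|H|^2f)+\log^+(1/f)$. The first term is bounded in $L_3$, and $w\in L_{3/2}(E_r)$. The second term is locally bounded, and it is integrable against $w$ by (C1). So the last integral is at most $C_r$. The same argument bounds the integral of $\log^+|H|$ over $E_r\cap[-B,B]$. Thus $S_B(H)\le rd+C_r$ for every $r>\Omega$. $\Box$

\medskip\noindent{\em Proof of Corollary \ref{cor}.}
On $[-B,B]$, we have $Q=\min(\frac12\log^+\frac1f,\log\frac1\delta)+O(1)$. The second column follows from Theorem \ref{Th2}(i) by direct integration.

For the first column, we compute $A(L,0)$. In the case of a gap, $L\Lambda_\Omega/2$ is admissible. By (\ref{comp}), any admissible $u$ is at most $C_r+L\Lambda_r/2$ for every $r>\Omega$. Hence $A(L,0)\sim\Omega^2L/4$.

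In the other cases, a bounded change of the obstacle on $[-B,B]$ changes $A$ by $O(1)$. By monotonicity, and by continuity of the answer in $a$, we may assume that $Q=\frac a2|\om|^{-\beta}$ on $[-B,B]$. We use a superposition of the kind introduced in \cite{BR}. Let $r(l)=(\kappa/l)^{1/(\beta+1)}$. Integration by parts gives
\[
\frac12\int_0^\infty\Lambda_{r(l)}(\om)\,dl=\frac\kappa2|\om|^{-\beta}\int_1^\infty\frac{s^{-\beta}ds}{\sqrt{s^2-1}}=\frac a2|\om|^{-\beta}.
\]
Define $l_0$ by $r(l_0)=B$, and put $V=\frac12\int_{l_0}^{l_0+L}\Lambda_{r(l)}dl$. Then $V|_\R$ is admissible.

Since $\int_0^{l_0}r(l)dl<\infty$, we have $V\ge Q-C$ on $E_{r(l_0+L)}$. The function $V$ is harmonic off this set, and $V-L|\im z|/2$ is bounded. By the maximum principle, every admissible $u$ is at most $V+C$. Hence
\[
A(L,0)=\frac14\int_{l_0}^{l_0+L}r(l)^2dl+O(1),
\]
which gives the stated formulas. $\Box$

\medskip\noindent{\em Proof of Theorem \ref{Th4}.}
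Let $S=S(\V_L,0)$ and $W=\sqrt{S/T}$. Then $W\le C\sqrt L$, and $W$ grows faster than every power of $\log L$. By regular variation, $\tau(W)\ge L^{-C}$. We call a quantity negligible if it is $O(L^{-k})$ for every $k$.

For a Gaussian process, the conditional expectation is the best linear predictor. So the right-hand side in the theorem equals $\sigma^2(\V_L,0)\sim\tau(W)$, and it is a lower bound for the left-hand side. We prove the matching upper bound. Fix $\eta\in(0,1/4)$.

First, we find $q^*\in\QQ_L$ such that
\begin{equation}\label{good}
S_b(H_{q^*})\ge(1-2\eta)S,\qquad\|H_{q^*}\|_0\le CL^5 .
\end{equation}
Put $\alpha=1-\eta$. Obtain $q_0$ by rounding $\min(Q,L^2)$ down to the nearest of the numbers $0$ and $\lfloor\alpha^{-j}\rfloor$, $j\ge0$. Then $\alpha\min(Q,L^2)-1\le q_0\le Q$. By (C2), $q_0$ has $O(\log L)$ jumps. On each cell of the grid with step $L^{-4}$, let $q^*$ be the maximum of $q_0$ over that cell. For large $L$, we have $q^*\in\QQ_L$, and $q^*=q_0$ outside a set of measure at most $L^{-3}$.

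Take $v\in\UU_L$ with $v\le Q$ a.e.\ and $\int v\ge\pi A(L,0)-1$. Apply Lemma \ref{L2} to $u=\alpha(1-2/L)v$. The filter $e^{-1}L^{-5}e^{iLz/2}G_1$ belongs to $\V_L$, and its modulus is at most $e^{q^*}$ a.e. Hence
\[
S_b(H_{q^*})\ge\alpha(1-2/L)A(L,0)-C\log L .
\]
By Theorem \ref{Th2}(ii), this gives the first part of (\ref{good}).

Next, $|H_{q^*}|\le1$ on $E_{B+1}$. By (\ref{comp}), $|H_{q^*}|\le e^{CL}$ on $\R$, and hence for $|\im z|\le2$. Also, $|H_{q^*}|\le e^Q$ outside a set of measure at most $L^{-3}$. Lemma \ref{L1} gives $|H_{q^*}|\le L^5e^Q$ a.e., which implies the second part of (\ref{good}).

Second, we control the selection. Counting the jumps and the values gives $|\QQ_L|\le\exp(8\log^3L)$. Put $K=\exp(\log^4L)$. One of the Gaussian variables $\re Y_q$, $\im Y_q$ has variance at least $\|H_q\|_0^2/2$. Hence
\[
{\bf P}(|Y_q|\le L^6)\le2L^6/\|H_q\|_0,\qquad{\bf P}(|Y_{q^*}|>L^6)\le4e^{-cL^2}.
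\]
Outside an event of negligible probability, $q^*$ is accepted, all $q$ with $\|H_q\|_0>K$ are rejected, and $|x(T)|\le L$.

If $\|H_q\|_0\le K$, then
\[
S_b(H_q)\le S+Cb\bigl(\log K+\phi(b)\bigr)=(1+o(1))S .
\]
Put $W_q=\sqrt{S_b(H_q)/T}$. Outside the exceptional event, the selected $q$ lies in the non-random set
\[
\QQ'=\{q\in\QQ_L:\ \|H_q\|_0\le K,\ |W_q/W-1|\le2\eta\}.
\]
For large $L$, the condition of Theorem \ref{Th3} holds for all $q\in\QQ'$. Since $|\w x_L|\le L$, the exceptional event makes a negligible contribution to the mean square error.

Third, we estimate the errors for all $q\in\QQ'$ simultaneously. Put $r_\pm=(1\pm3\eta)W$ and
\[
\zeta(r)=\int_{|\om|\le r}e^{-i\om T}Z(d\om).
\]
This is a real Gaussian process with independent increments. It has a continuous version, since $\mu$ has no atoms.

The cutoff $\chi$ associated with $H_q$ is even and decreases on $[0,\infty)$. Replace it by $1$ for $|\om|\le r_-$ and by $0$ for $|\om|>r_+$. By (\ref{chi}), this changes it by at most $e^{-\g TW_q}$. The new function is the average of the indicators of $[-r,r]$ with respect to a probability measure $\nu_q$ on $[r_-,r_+]$. By (\ref{est}), the output of $\w H_q$ equals
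\[
\int\zeta(r)\,\nu_q(dr)+R_q,\qquad\hbox{where}\quad{\bf E}|R_q|^2\le CW^4K^2e^{-\g^3TW}.
\]
The sum of these bounds over $\QQ'$ is negligible, by the growth of $W$.

Outside the exceptional event, taking the real part and truncating do not increase the error. There we have
\[
|x(T)-\w x_L|\le|x(T)-\zeta(r_-)|+\sup_{r_-\le r\le r_+}|\zeta(r)-\zeta(r_-)|+\max_{q\in\QQ'}|R_q| .
\]
By Doob's inequality, up to a negligible term,
\[
\bigl({\bf E}|x(T)-\w x_L|^2\bigr)^{1/2}\le\tau(r_-)^{1/2}+2\bigl(\tau(r_-)-\tau(r_+)\bigr)^{1/2}.
\]
Divide by $\tau(W)^{1/2}$, let $L\to\infty$, and then let $\eta\to0$. By regular variation, the right-hand side tends to $1$. $\Box$

\begin{thebibliography}{99}
\bibitem{BG} Babayan, N.M., Ginovyan, M.S. (2023). Asymptotic behavior of the prediction error for stationary sequences. {\em Probability Surveys} 20, 664--721.
\bibitem{Bo} Bode, H.W. (1945). {\em Network Analysis and Feedback Amplifier Design}. Van Nostrand, New York.
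\bibitem{BKS} Borichev, A., Kononova, A., Sodin, M. (2019). Notes on the Szeg\H{o} minimum problem. I. Measures with deep zeroes. arXiv:1902.00874.
\bibitem{BR} Buyarov, V.S., Rakhmanov, E.A. (1999). Families of equilibrium measures in an external field on the real axis. {\em Sbornik: Mathematics} 190, 791--802.
\bibitem{D08} Dokuchaev, N. (2008). The predictability of band-limited, high-frequency, and mixed processes in the presence of ideal low-pass filters. {\em J. Phys. A} 41, 382002.
\bibitem{D21} Dokuchaev, N. (2017). On linear weak predictability with single point spectrum degeneracy. arXiv:1705.02746.
\bibitem{D22} Dokuchaev, N. (2022). Predictors for high frequency signals based on rational polynomials approximation of periodic exponentials. arXiv:2207.11124.
\bibitem{DM} Dym, H., McKean, H.P. (1976). {\em Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, New York.
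\bibitem{EGL} Eichinger, B., Gwaltney, E., Luki\'c, M. (2020). Stahl--Totik regularity for Dirac operators. arXiv:2012.12889.
\bibitem{K} Koosis, P. (1988, 1992). {\em The Logarithmic Integral}, Vols.\ I, II. Cambridge University Press.
\bibitem{N} Nazarov, F.L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. {\em St. Petersburg Math. J.} 5, 663--717.
\bibitem{R} Rosenblatt, M. (1957). Some purely deterministic processes. {\em J. Math. Mech.} 6, 801--810.
\bibitem{ST} Saff, E.B., Totik, V. (1997). {\em Logarithmic Potentials with External Fields}. Springer, Berlin.
\end{thebibliography}
\end{document}
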